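\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathbb{D}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[The centered Sobolev inequality at $p=0$]
{The centered Sobolev inequality at $p=0$ and exact rates of convergence in $\Phi$-entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

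\begin{document}

\begin{abstract}
For a conservative symmetric Dirichlet form $\EE$ on a probability space, we show that the best constant in
$$\int f^2d\mu-\exp\int\log f^2\,d\mu\le C\,\EE[f]$$
is $1/\lambda_*$, where $\lambda_*$ is the infimum of the principal Dirichlet eigenvalues obtained by removing a set of positive measure. For reversible diffusions and $\Phi\in C^2$ with $\Phi''>0$, we then find the best lower bound, in terms of $\lambda_*$, for the rate of exponential convergence (with prefactor one) in $\Phi$-entropy. When $\Phi$ is defined on all of $\rr$, this rate is always at least $4\lambda_*$ if and only if $\log\Phi''$ is convex, and always at most $4\lambda_*$ if and only if $\Phi''$ is not a Muckenhoupt $A_\infty$ weight. In particular $e^x$, $\cosh x$ and $e^{x^2}$ all have rate exactly $4\lambda_*$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The endpoint $p=0$}
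Consider a probability space $(E,\mathcal B,\mu)$ and a conservative symmetric Dirichlet form $(\EE,\dd(\EE))$ on $L^2(\mu)$. Write $\mu(f)=\int f d\mu$ and $\EE[f]=\EE(f,f)$. Following Cheng and Wu \cite{CW}, let $C_S(p)\in(0,+\infty]$ be the best constant in the centered Sobolev inequality
\begin{equation}\tag{$S_p$}
\frac{\mu(f^p)^{2/p}-\mu(f^2)}{p-2}\le C_S(p)\,\EE[f],\qquad 0\le f\in\dd(\EE).
\end{equation}
They single out four cases in the range $p\ge0$. Three are classical: the Poincar\'e inequality ($p=1$, with $C_P:=C_S(1)$), the log-Sobolev inequality ($p=2$, as a limit) and the Sobolev inequalities ($p>2$); see \cite{BGL,BL}. The fourth is the limit $p\to0$,
\begin{equation}\tag{$S_0$}
\mu(f^2)-e^{\mu(\log f^2)}\le 2C_S(0)\,\EE[f],\qquad 0\le f\in\dd(\EE),
\end{equation}
where $e^{-\infty}=0$. Replacing $f$ by $(f\vee\vep)\wedge\vep^{-1}$, one sees that it is enough to test these inequalities on functions bounded away from $0$ and $\infty$.

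The constants are known to be related by $C_P\le C_S(p)$ and by the monotonicity of $pC_S(p)$; see \cite{BL} and \cite[Theorem 1.2]{CW}. Recently Lei, Li, Wu and Wu \cite{LLWW} proved that $C_S(p)$ itself is nondecreasing on $[1,2]$. None of these facts bounds $C_S(0)$ from above. On the circle of length $2\pi$ such a bound can be read off from the inequality
\begin{equation}\label{EHL}
\mu(f^2)-1/\mu(f^{-2})\le4\mu(f'^2)
\end{equation}
of Exner, Harrell and Loss \cite{EHL} (see also \cite{DELL}), since the geometric mean dominates the harmonic mean.

\subsection{Rates of convergence}
Let $(P_t)$ be the semigroup of $\EE$. For a convex function $\Phi$ put
$$H_\Phi(f)=\mu(\Phi(f))-\Phi(\mu(f)),$$
and let $r(\Phi)$ be the largest $r$ such that $H_\Phi(P_tf)\le e^{-rt}H_\Phi(f)$ for all $t$ and $f$ (see Definition \ref{def}). Set $\Phi_0(x)=e^x$ on $\rr$. On $(0,\infty)$, let $\Phi_p(x)$ be $x^{2/p}$, $x\log x$ or $-x^{2/p}$ according as $0<p<2$, $p=2$ or $p>2$.

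\begin{thm}[{\cite[Theorem 2.2]{CW}}]\label{thmCW}
For a diffusion semigroup, $r(\Phi_p)=2/C_S(p)$ for every $p\ge0$.
\end{thm}

The usual theory of $\Phi$-entropies \cite{AMTU,BG,Ch} obtains sharp rates from a curvature bound, assuming that $1/\Phi''$ is concave. This assumption excludes $e^x$. Thus Theorem \ref{thmCW} raises a question which does not seem to have been considered: \emph{what is the number $2/C_S(0)$, and which entropies converge at this rate?}

The answer involves a linear quantity,
\begin{equation}\label{lambda}
\lambda_*=\inf\left\{\frac{\EE[f]}{\mu(f^2)}\ ;\ 0\ne f\in\dd(\EE),\ \mu(f=0)>0\right\}.
\end{equation}
For a finite Markov chain, or Brownian motion on a compact metric graph, $\lambda_*$ is the smallest eigenvalue that can be obtained by killing the process at one point. It is positive only if all functions of finite energy are bounded. So our lower bounds on rates concern spaces of this low-dimensional kind, while our upper bounds are also informative when $\lambda_*=0$.

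In \S2 we prove that $C_S(0)=1/(2\lambda_*)$. For each $\Phi\in C^2$ with $\Phi''>0$ we find the best constant $c$ such that $r(\Phi)\ge c\lambda_*$ for all reversible diffusions. This gives the sharp comparison of every $C_S(p)$ with $C_S(0)$, and shows that $C_S$ need not be monotone on $[0,1]$.

In \S3 we prove the opposite bound $r(\Phi)\le4\lambda_*$ for those $\Phi$ on $\rr$ whose second derivative is not an $A_\infty$ weight. We deduce the list of all such entropies on $\rr$ whose rate is always $4\lambda_*$.

In \S4 we compute $C_S(0)$ for diffusions on an interval.

\section{The constant $C_S(0)$ and lower bounds for the rate of convergence}

\subsection{Framework}
We work under the following assumptions.

{\it {\bf (A1)} $L^2(\mu)$ contains a nonconstant function, and $\EE$ is a symmetric Dirichlet form with $1\in\dd(\EE)$ and $\EE[1]=0$.

{\bf (A2)} $\EE(f,g)=\int\Gamma(f,g)d\mu$, where $\Gamma:\dd(\EE)\times\dd(\EE)\to L^1(\mu)$ is symmetric and bilinear, $\Gamma[f]:=\Gamma(f,f)\ge0$, and $\Gamma(F(f),g)=F'(f)\Gamma(f,g)$ for bounded $f$ and $F\in C^1(\rr)$.}

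From now on a \emph{diffusion} is a pair $(\mu,\EE)$ satisfying both. In particular it is reversible. Its generator is denoted by $\LL$.

\begin{defn}\label{def}
An \emph{entropy function} is a $C^2$ function $\Phi$ on an open interval $I$ with $\Phi''>0$. Let $\FF_I$ be the set of measurable functions with values in a compact subset of $I$. The \emph{rate} $r(\Phi)$ is the supremum of the $r\ge0$ such that
$$H_\Phi(P_tf)\le e^{-rt}H_\Phi(f),\qquad t\ge0,\ f\in\FF_I.$$
\end{defn}

We write $w=\Phi''$, fix a primitive $\psi$ of $\sqrt w$, and put
\begin{align*}
J(x,y)&=\Phi(x)+\Phi(y)-2\Phi\Big(\frac{x+y}2\Big),\\
D(x,c)&=\Phi(x)-\Phi(c)-\Phi'(c)(x-c).
\end{align*}
Note that $H_\Phi(f)\le\mu(D(f,c))$ for all $c\in I$, with equality for $c=\mu(f)$. Since $\psi$ is a $C^1$ diffeomorphism, a function $f\in\FF_I$ belongs to $\dd(\EE)$ if and only if $\psi(f)$ does. Finally let
\begin{equation}\label{K}
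K(\Phi)=\sup_{x,y\in I,\ x<y}\frac{J(x,y)}{(\psi(y)-\psi(x))^2}\in(0,+\infty].
\end{equation}

\subsection{The best constants}
Here are the two main results of this section.

\begin{thm}\label{thm1}
Under {\bf (A1)},
$$C_S(0)=\frac1{2\lambda_*}.$$
In particular $(S_0)$ holds if and only if $\lambda_*>0$, and $r(\exp)=4\lambda_*$ for every diffusion.
\end{thm}

\begin{thm}\label{thm2}
Let $\Phi$ be an entropy function.
\begin{enumerate}[(a)]
\item Every diffusion satisfies
$$r(\Phi)\ge\frac{\lambda_*}{K(\Phi)}.$$
The constant is optimal for each $\Phi$: the infimum of $r(\Phi)/\lambda_*$ over all diffusions with $\lambda_*>0$ equals $1/K(\Phi)$.
\item $K(\Phi)\ge1/4$, with equality if and only if $\log\Phi''$ is convex. Hence $r(\Phi)\ge4\lambda_*$ holds for all diffusions if and only if $\log\Phi''$ is convex.
\item If $r(\Phi)>0$ for some diffusion, then $K(\Phi)<\infty$, and so $r(\Phi)>0$ for every diffusion satisfying $(S_0)$.
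\end{enumerate}
\end{thm}

We need three lemmas. The first is well known; see \cite[Corollary 2]{Ch} and \cite[Lemma 2.3]{CW}. Applied to $\Phi_p$, it gives Theorem \ref{thmCW} in the present framework.

\begin{lem}\label{lemrate}
For a diffusion, $r(\Phi)$ is the infimum of $\EE[\psi(f)]/H_\Phi(f)$ over all nonconstant $f\in\FF_I\cap\dd(\EE)$. In particular it is finite.
\end{lem}

\begin{proof}
For $f\in\FF_I$ and $t>0$,
$$\frac d{dt}H_\Phi(P_tf)=-\int w(P_tf)\Gamma[P_tf]\,d\mu=-\EE[\psi(P_tf)].$$
By Gronwall's lemma, $r(\Phi)$ is at least the infimum. If $f\in\dd(\EE)$, then $P_tf\to f$ in the form norm as $t\to0$, so the identity extends to $t=0$. Differentiating the inequality of Definition \ref{def} at $t=0$ gives the other bound.
\end{proof}

\begin{lem}\label{lemdir}
Under {\bf (A1)}, if $u\in\dd(\EE)$ and $\essinf u=0$, then $\lambda_*\mu(u^2)\le\EE[u]$.
\end{lem}

\begin{proof}
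The function $(u-\vep)^+$ vanishes on a set of positive measure and has energy at most $\EE[u]$. Apply \eqref{lambda} and let $\vep\to0$.
\end{proof}

The next lemma is the key step. It replaces the mean of $f$ by one end of its range.

\begin{lem}\label{lemkey}
Let $f$ take its values in $[a,b]\subset I$. Then
$$H_\Phi(f)\le\begin{cases}\mu(J(a,f)),&\text{if }\mu(f)\ge(a+b)/2;\\ \mu(J(f,b)),&\text{if }\mu(f)\le(a+b)/2.\end{cases}$$
\end{lem}

\begin{proof}
Suppose that $m:=\mu(f)\ge(a+b)/2$. The function $g=(a+f)/2$ takes its values in $[a,m]$, and its mean is the midpoint of that interval. On $[a,m]$ the graph of $\Phi$ lies below its chord, so
$$2\mu(\Phi(g))\le\Phi(a)+\Phi(m).$$
Therefore
$$H_\Phi(f)=\mu(\Phi(f))-\Phi(m)\le\mu(\Phi(f))+\Phi(a)-2\mu(\Phi(g))=\mu(J(a,f)).$$
In the other case use $g=(f+b)/2$ and the interval $[m,b]$.
\end{proof}

\begin{rmk}
Lemma \ref{lemkey} refines the reverse Jensen inequality $H_\Phi(f)\le J(a,b)$ of Simi\'c \cite{Si}. For $\Phi=\exp$ and a two-valued $f$, it is the reverse Young inequality of Kittaneh and Manasrah \cite{KM}.
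\end{rmk}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
We first show, using only {\bf (A1)}, that whenever $K(\Phi)<\infty$,
\begin{equation}\label{main}
\lambda_*H_\Phi(f)\le K(\Phi)\,\EE[\psi(f)],\qquad f\in\FF_I\cap\dd(\EE).
\end{equation}
Take $a=\essinf f$ and $b=\esssup f$. By Lemma \ref{lemkey} and \eqref{K}, we have $H_\Phi(f)\le K(\Phi)\mu(u^2)$, where $u$ is either $\psi(f)-\psi(a)$ or $\psi(b)-\psi(f)$. In both cases $\essinf u=0$ and $\EE[u]=\EE[\psi(f)]$. Lemma \ref{lemdir} gives \eqref{main}.

For $\Phi=\exp$ we have $\psi(x)=2e^{x/2}$ and $J(x,y)=(e^{y/2}-e^{x/2})^2$, so $K(\exp)=1/4$. Then \eqref{main} reads
$$\lambda_*\big(\mu(e^g)-e^{\mu(g)}\big)\le\EE[e^{g/2}],\qquad g\in\dd(\EE)\cap L^\infty(\mu),$$
which means $2C_S(0)\le1/\lambda_*$.

Conversely, suppose $C_S(0)<\infty$. If $f\in\dd(\EE)$ and $\mu(f=0)>0$, then $\mu(\log f^2)=-\infty$. So $(S_0)$ applied to $|f|$ gives $\mu(f^2)\le2C_S(0)\EE[f]$. Hence $1/\lambda_*\le2C_S(0)$. The value of $r(\exp)$ follows from Theorem \ref{thmCW}.
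\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
{\bf (a)} The lower bound follows from \eqref{main} and Lemma \ref{lemrate}.

For optimality we approximate the symmetric two-point space. Choose smooth positive probability densities $\rho_n$ on $[0,1]$, symmetric about $1/2$, such that $\mu_n=\rho_n\,ds$ converges weakly to $(\delta_0+\delta_1)/2$. The form $\EE[f]=\int_0^1f'^2ds$ on $W^{1,2}(0,1)\subset L^2(\mu_n)$ defines a diffusion, with $\Gamma[f]=f'^2/\rho_n$. If $f(z)=0$, then $f(s)^2\le|s-z|\,\EE[f]$. The convex function $z\mapsto\int|s-z|\,d\mu_n(s)$ equals $1/2$ at $z=0$ and $z=1$. Hence $\mu_n(f^2)\le\EE[f]/2$, so that $\lambda_{*,n}\ge2$.

Fix $x<y$ in $I$ and let $f(s)=\psi^{-1}\big((1-s)\psi(x)+s\psi(y)\big)$. Then $\EE[\psi(f)]=(\psi(y)-\psi(x))^2$, and the $\Phi$-entropy of $f$ under $\mu_n$ tends to $J(x,y)/2$. By Lemma \ref{lemrate},
$$\limsup_{n\to\infty}\frac{r_n(\Phi)}{\lambda_{*,n}}\le\frac{(\psi(y)-\psi(x))^2}{J(x,y)}.$$
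Taking the infimum over $x<y$ completes the proof of (a).

{\bf (b)} Integrating twice gives
$$J(x,y)=\frac14\int_x^y\!\!\int_x^yw\Big(\frac{s+t}2\Big)ds\,dt,$$
while
$$(\psi(y)-\psi(x))^2=\int_x^y\!\!\int_x^y\sqrt{w(s)w(t)}\,ds\,dt.$$
Letting $y\to x$ shows that $K(\Phi)\ge1/4$. Comparing the integrands shows that $K(\Phi)\le1/4$ when $\log w$ is convex.

Suppose now that $K(\Phi)=1/4$. If $w$ is smooth, Taylor's formula gives
$$\frac14\big(\psi(z+\vep)-\psi(z-\vep)\big)^2-J(z-\vep,z+\vep)=\frac{\vep^4}{12}\,w(z)(\log w)''(z)+o(\vep^4),$$
so $\log w$ is convex. In general, let $\chi$ be a smooth probability density with small support, and consider $\Phi*\chi$ on a relatively compact subinterval of $I$. Its function $J$ is
\begin{align*}
\int J(x-z,y-z)\chi(z)dz&\le\frac14\int\Big(\int_x^y\sqrt{w(s-z)}\,ds\Big)^2\chi(z)dz\\
&\le\frac14\Big(\int_x^y\sqrt{w*\chi}\,ds\Big)^2,
\end{align*}
by Minkowski's inequality. Thus $\log(w*\chi)$ is convex by the smooth case, and so is its limit $\log w$ as $\chi\to\delta_0$. The last assertion of (b) now follows from (a).

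{\bf (c)} By truncating and rescaling a nonconstant element of $\dd(\EE)$, we find $g\in\dd(\EE)$ with $0\le g\le1$ and $\alpha:=\min\{\mu(g=0),\mu(g=1)\}>0$. For $x<y$ in $I$, let $f=\psi^{-1}\big((1-g)\psi(x)+g\psi(y)\big)$ and $m=\mu(f)$. Since $D\ge0$,
\begin{align*}
H_\Phi(f)=\mu(D(f,m))&\ge\alpha\big[D(x,m)+D(y,m)\big]\\
&=\alpha\Big[J(x,y)+2D\Big(\frac{x+y}2,m\Big)\Big]\ge\alpha J(x,y).
\end{align*}
Also $\EE[\psi(f)]=(\psi(y)-\psi(x))^2\EE[g]$. Lemma \ref{lemrate} yields $K(\Phi)\le\EE[g]/(\alpha\,r(\Phi))<\infty$.
\end{proof}

\subsection{Comparison with the other Sobolev constants}
We can now place $(S_0)$ in the family $(S_p)$.

\begin{cor}\label{corp}
For every diffusion and every $p>0$ we have $C_S(p)\le\kappa(p)C_S(0)$, where
$$\kappa(p)=\begin{cases}1,&\text{if }p\ge1;\\[2pt] \dfrac{2-2^{2-2/p}}{2-p},&\text{if }0<p<1.\end{cases}$$
The constant $\kappa(p)$ is optimal for each $p$, and $\kappa(p)>1$ for $0<p<1$.
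\end{cor}

\begin{proof}
By Theorems \ref{thmCW}, \ref{thm1} and \ref{thm2}(a), the optimal constant is $4K(\Phi_p)$. The function $\Phi_p''$ is a multiple of $x^{2/p-2}$, which is log-convex exactly when $p\ge1$. So $4K(\Phi_p)=1$ for $p\ge1$ and $4K(\Phi_p)>1$ for $p<1$.

It remains to compute $K(\Phi_p)$ when $q=2/p>2$. Here
$$(\psi(y)-\psi(x))^2=2(2-p)(y^{q/2}-x^{q/2})^2.$$
We claim that
\begin{equation}\label{Jq}
J(x,y)\le(1-2^{1-q})(y^{q/2}-x^{q/2})^2.
\end{equation}
Since equality holds in the limit $x\to0$, the claim gives the stated value of $\kappa(p)$.

Inequality \eqref{Jq} is equivalent to
$$(x+y)^q-x^q-y^q\ge(2^q-2)(xy)^{q/2}.$$
This is known \cite{Ja}, and we include a proof. By homogeneity take $x=e^{-t}$ and $y=e^t$ with $t\ge0$. There is equality at $t=0$. For $t>0$ and $z=e^{-2t}$, the derivative of the left side is
$$qe^{qt}\big[(1+z)^{q-1}(1-z)-(1-z^q)\big].$$
The function $s\mapsto(s-1)\log(1+z)+\log(1-z)-\log(1-z^s)$ is convex on $(0,\infty)$ and vanishes at $s=1$ and $s=2$. It is therefore nonnegative at $s=q$, and the derivative is nonnegative.
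\end{proof}

\begin{rmk}
Fix $p\in(0,1)$. For large $n$, the diffusions in the proof of Theorem \ref{thm2}(a) satisfy $C_S(1)\le C_S(0)<C_S(p)$. So $C_S$ need not be monotone on $[0,1]$, in contrast with the theorem of \cite{LLWW} on $[1,2]$.
\end{rmk}

\subsection{Potentials with a given geometric mean}
Inequalities of type $(S_p)$ are dual to lower bounds for Schr\"odinger operators; see \cite{DEL} for the sphere. At $p=0$ the dual problem has an explicit solution for every Dirichlet form. Put
$$\lambda_0(V)=\inf\{\EE[f]+\mu(Vf^2)\ ;\ f\in\dd(\EE),\ \mu(f^2)=1\}.$$

\begin{cor}
Under {\bf (A1)}, for every $\alpha>0$,
$$\inf\{\lambda_0(V)\ ;\ V>0,\ \log V\in L^\infty(\mu),\ e^{\mu(\log V)}=\alpha\}=\min\{\alpha,\lambda_*\}.$$
\end{cor}

\begin{proof}
Let $\mu(f^2)=1$ and $G=e^{\mu(\log f^2)}\in[0,1]$. Jensen's inequality gives $\mu(Vf^2)\ge\alpha G$, and Theorem \ref{thm1} gives $\EE[f]\ge\lambda_*(1-G)$. Their sum is at least $\min\{\alpha,\lambda_*\}$.

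The constant potential has $\lambda_0=\alpha$. If $\mu(f^2)=1$ and $\mu(f=0)>0$, take $V=\vep$ on $\{f\ne0\}$, and on $\{f=0\}$ take the constant which makes the geometric mean equal to $\alpha$. Then $\lambda_0(V)\le\EE[f]+\vep$, so the infimum is also at most $\lambda_*$.
\end{proof}

\section{Convergence faster than $4\lambda_*$ implies the $A_\infty$ condition}

\subsection{The upper bound and the exact rate}
In this section $I=\rr$. We say that a positive continuous function $w$ belongs to $A_\infty$ if, for some constant $M$,
\begin{equation}\label{Ainf}
(y-x)\int_x^yw\,ds\le M\Big(\int_x^y\sqrt w\,ds\Big)^2\qquad\text{for all }x<y.
\end{equation}
This reverse H\"older inequality is one of the equivalent definitions of Muckenhoupt's class \cite{SW}, and it is the only one we use.

\begin{thm}\label{thm3}
Let $\Phi$ be an entropy function on $\rr$.
\begin{enumerate}[(a)]
\item $r(\Phi)\le4\lambda_*$ holds for all diffusions if and only if $\Phi''\notin A_\infty$.
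\item $r(\Phi)=4\lambda_*$ holds for all diffusions if and only if $\log\Phi''$ is convex and not constant.
\end{enumerate}
\end{thm}

Part (b) applies, for example, to $\cosh x$, $x^2+e^x$, $e^{x^2}$ and $e^{e^x}$. The proof rests on the following lemma. Its idea is that, unless $w$ is doubling, averages of affine reparametrizations of $\Phi$ come close to the exponential function, up to affine terms.

\begin{lem}\label{lemdoub}
Suppose that $r(\Phi)>4\lambda_*$ for some diffusion. Then there is a constant $C$ such that
\begin{equation}\label{doub}
\int_Uw\,ds\le C\int_{U'}w\,ds
\end{equation}
whenever $U$ and $U'$ are adjacent intervals of the same finite length.
\end{lem}

\begin{proof}
{\bf Step 1.} By Theorem \ref{thm1}, $r(\Phi)>r(\exp)$. So there are $t>0$ and a bounded function $h$ such that, with $\theta=e^{-r(\Phi)t}$,
$$H_{\exp}(P_th)>\theta H_{\exp}(h).$$
Adding a constant to $h$ multiplies both sides by the same factor, so we may assume $h\le0$. We have $(1-x/N)^{-N}\to e^x$ uniformly on compact sets. Hence we can fix $N\ge1$ so large that $g=1-h/N$ takes its values in $[1,3/2]$ and the linear functional
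$$\Lambda(F)=\theta H_F(g)-H_F(P_tg),\qquad F\in C^2([1,3/2]),$$
is negative at $F(s)=s^{-N}$. Here $H_F$ is defined by the same formula when $F$ is not convex. Set
$$F_0(s)=\frac{s^{-N}}{N(N+1)},\qquad\eta=-\Lambda(F_0)>0.$$
Taylor's formula at $\mu(g)=\mu(P_tg)$ shows that
\begin{equation}\label{Lbound}
|\Lambda(F)|\le\sup_{[1,3/2]}|F''|.
\end{equation}

{\bf Step 2.} Fix $z\in\rr$ and $\ell\ne0$, and define
$$F(s)=\ell^{-2}\int_0^1\Phi(z+\ell\tau s)\,\tau^{N-1}d\tau.$$
Definition \ref{def}, applied to $f=z+\ell\tau g$, says that $\Lambda$ is nonnegative at $s\mapsto\Phi(z+\ell\tau s)$. By Fubini's theorem $\Lambda(F)\ge0$. The substitution $v=\tau s$ gives
$$F''(s)=\int_0^1w(z+\ell\tau s)\,\tau^{N+1}d\tau=s^{-N-2}\int_0^sw(z+\ell v)\,v^{N+1}dv.$$
Let $A$ and $B$ be the integrals of $w(z+\ell v)v^{N+1}$ over $[0,1]$ and $[1,3/2]$ respectively. Since $F_0''(s)=s^{-N-2}$, we have $0\le(F-AF_0)''\le B$ on $[1,3/2]$. By \eqref{Lbound},
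$$0\le\Lambda(F)\le-\eta A+B.$$
Consequently
$$\int_{1/2}^1w(z+\ell v)\,dv\le2^{N+1}A\le\frac{2^{N+1}}\eta B\le\frac{3^{N+1}}\eta\int_1^{3/2}w(z+\ell v)\,dv.$$
The numbers $N$ and $\eta$ do not depend on $z$ or $\ell$, and $\ell$ may have either sign. This proves \eqref{doub}.
\end{proof}

\begin{lem}\label{lemA}
If $w$ satisfies \eqref{Ainf}, then $r(\Phi)\ge1/(MC_P)$ for every diffusion.
\end{lem}

\begin{proof}
For all $x$ and $c$,
$$D(x,c)\le(x-c)\int_c^xw\,ds\le M(\psi(x)-\psi(c))^2.$$
Given $f\in\FF_\rr$, choose $c$ with $\psi(c)=\mu(\psi(f))$. Then $H_\Phi(f)\le\mu(D(f,c))\le M\Var_\mu(\psi(f))$. Now apply the Poincar\'e inequality and Lemma \ref{lemrate}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
{\bf (a)} Suppose that $r(\Phi)>4\lambda_*$ for some diffusion. Then \eqref{doub} holds, and $K(\Phi)<\infty$ by Theorem \ref{thm2}(c). Let $x<y$ and let $U_0$ be the middle half of $[x,y]$. Comparing each outer quarter with the adjacent inner quarter gives $\int_x^yw\le(1+C)\int_{U_0}w$. Moreover
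$$J(x,y)=\int_x^y\min\{s-x,y-s\}\,w(s)\,ds\ge\frac{y-x}4\int_{U_0}w\,ds.$$
By \eqref{K}, inequality \eqref{Ainf} holds with $M=4(1+C)K(\Phi)$.

Conversely let $w\in A_\infty$. The Ornstein--Uhlenbeck diffusion on $\rr$ has $C_P=1$. It has $\lambda_*=0$, as the test functions $1\wedge(n-x)^+$ show. For this diffusion $r(\Phi)>0=4\lambda_*$ by Lemma \ref{lemA}.

{\bf (b)} Let $\log w$ be convex and not constant. Theorem \ref{thm2}(b) gives $r(\Phi)\ge4\lambda_*$. The function $w$ grows at least exponentially at one end of $\rr$, say at $+\infty$. On the other hand \eqref{doub} would imply
$$\int_0^{2^k}w\,ds\le(1+C)^k\int_0^1w\,ds\qquad\text{for all }k\ge0.$$
So \eqref{doub} fails, and $r(\Phi)\le4\lambda_*$ by Lemma \ref{lemdoub}.

Conversely, if $r(\Phi)=4\lambda_*$ for all diffusions, then $\log w$ is convex by Theorem \ref{thm2}(b). It is not constant by (a), because constants belong to $A_\infty$.
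\end{proof}

\subsection{When is $\lambda_*$ positive?}
Let $\Osc(f)=\esssup f-\essinf f$, and let $R\in(0,+\infty]$ be the best constant in
$$\Osc(f)^2\le R\,\EE[f],\qquad f\in\dd(\EE).$$
This is the diameter of the space for the effective resistance. That $1/\lambda_*$ and $R$ have the same order is standard. We record the resulting bounds on $C_S(0)$ with their best constants.

\begin{prop}\label{propR}
For every diffusion,
$$\frac2{\pi^2}R\le C_S(0)\le\frac12R,$$
and neither constant can be improved.
\end{prop}

\begin{proof}
If $\mu(f=0)>0$, then $\mu(f^2)\le\Osc(f)^2$. So $1/\lambda_*\le R$.

Next let $f\in\dd(\EE)$ have essential infimum $0$ and essential supremum $L\in(0,\infty)$. Lemma \ref{lemdir} applies to both $u=\sin(\pi f/2L)$ and $v=\cos(\pi f/2L)$. By the chain rule,
$$\lambda_*=\lambda_*\mu(u^2+v^2)\le\EE[u]+\EE[v]=\frac{\pi^2}{4L^2}\EE[f].$$
By translation and truncation, $R\le\pi^2/(4\lambda_*)$. Theorem \ref{thm1} now gives both bounds.

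The lower bound is an equality in Example \ref{exint} below. For the upper bound take $\EE[f]=\int_0^1f'^2ds$, so that $R=1$, and smooth positive densities with $\mu_n\to\delta_1$. Lemma \ref{lemdir} with $u(s)=s$ gives $\lambda_{*,n}\le1/\mu_n(s^2)\to1$.
\end{proof}

\begin{cor}
Consider a diffusion with $C_P<\infty$ such that $\dd(\EE)$ contains an unbounded function. Then $(S_0)$ fails, and an entropy function $\Phi$ on $\rr$ satisfies $r(\Phi)>0$ if and only if $\Phi''\in A_\infty$.
\end{cor}

\begin{proof}
Here $R=\infty$, so $C_S(0)=\infty$ and $\lambda_*=0$. Apply Theorem \ref{thm3}(a) and Lemma \ref{lemA}.
\end{proof}

This covers reflected Brownian motion in a bounded connected Lipschitz domain of $\rr^d$, $d\ge2$, which satisfies $(S_p)$ for some $p>2$ by \cite[\S3.3]{CW}. It also covers Brownian motion on a compact connected manifold of dimension at least two.

\section{The inequality $(S_0)$ in dimension one}

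On the real line, two-sided estimates of $C_S(p)$ were obtained from Hardy inequalities by Barthe and Roberto \cite{BR} for $1<p\le2$ and by Cheng and Wu \cite[Theorem 4.1]{CW} for $p>2$. There the functions are pinned at a median. At $p=0$ they should be pinned at an endpoint, and the estimate becomes an identity.

Let $E=(a,b)$ with $-\infty\le a<b\le+\infty$. Let the probability measure $\mu$ have a positive continuous density, and let $n$ be a positive continuous function on $E$. Put $\EE[f]=\int_a^bf'^2n\,dx$, with domain the locally absolutely continuous $f\in L^2(\mu)$ of finite energy.

\begin{thm}\label{thm4}
The inequality $(S_0)$ holds if and only if $\int_a^bdx/n(x)<\infty$. In that case every $f\in\dd(\EE)$ has limits at $a$ and $b$, and
$$C_S(0)=\frac12\max\{A_a,A_b\},$$
where $A_c$, for $c\in\{a,b\}$, is the best constant in the Hardy inequality
$$\int_a^bf^2d\mu\le A_c\int_a^bf'^2n\,dx,\qquad f\in\dd(\EE),\ f(c)=0.$$
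\end{thm}

\begin{proof}
The Cauchy--Schwarz inequality gives $(\int|f'|dx)^2\le\EE[f]\int dx/n$. Together with the test functions $f'=1_U/n$, for compact intervals $U\subset E$, this shows that $R=\int_a^bdx/n$. The criterion follows from Proposition \ref{propR}, and the limits exist when $R<\infty$.

If $f(a)=0$ or $f(b)=0$, then $\essinf|f|=0$. So $\max\{A_a,A_b\}\le1/\lambda_*$ by Lemma \ref{lemdir}. Conversely, suppose that $f(z)=0$ for some $z\in E$. Then $f1_{(z,b)}$ vanishes at $a$ and $f1_{(a,z)}$ vanishes at $b$. Adding the two Hardy inequalities gives $\mu(f^2)\le\max\{A_a,A_b\}\EE[f]$. Hence $1/\lambda_*=\max\{A_a,A_b\}$, and Theorem \ref{thm1} concludes the proof.
\end{proof}

\begin{example}\label{exint}
For the uniform measure on $(0,L)$ and $\EE[f]=\mu(f'^2)$, we have $R=L^2$ and $A_0=A_L=4L^2/\pi^2$. So $C_S(0)=2L^2/\pi^2=2C_P$. On the circle of length $2\pi$, removing a point leaves a Dirichlet interval of length $2\pi$. So $\lambda_*=1/4$ and $C_S(0)=2$, in agreement with \eqref{EHL}.
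\end{example}

\begin{example}
For a real $d>0$, consider the ultraspherical operator
$$\LL f=(1-x^2)f''-d\,xf'\quad\text{on }(-1,1).$$
Here $\mu$ has density $c_d(1-x^2)^{d/2-1}$ and $n=c_d(1-x^2)^{d/2}$. So $(S_0)$ holds if and only if $d<2$. In that case $u=(1+x)^{1-d/2}$ has finite energy, $u(-1)=0$, $nu'\to0$ at $1$, and
$$-\LL u=\frac{d(2-d)}4\,u.$$
Being positive, $u$ is the ground state for the Dirichlet condition at $-1$. By symmetry,
$$C_S(0)=\frac2{d(2-d)},\qquad0<d<2.$$
By Theorem \ref{thm3}(b), every entropy function on $\rr$ with $\log\Phi''$ convex and not constant has rate exactly $d\,(2-d)^+$, for all $d>0$. The variance, by comparison, has rate $2d$.
\end{example}

\end{document}
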